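# A LAW OF THE SINGLE LOGARITHM FOR SLICED INVERSE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sliced inverse regression, $\Lambda=E\{\mathrm{cov}(X|Y)\}$ is estimated by sorting the data on $Y$, cutting them into slices of $c$ points and averaging the covariance matrices of the slices. One new observation shifts every slice above it. We ask what this does to the estimate along a growing sample. Suppose that $Y$ is continuous, that $\Lambda\ne0$ and that the conditions of Hsing and Carroll (1992) for root $n$ consistency hold. For fixed $c$, and in particular for the two-slice estimate, we show that the law of the iterated logarithm is false: the exact almost sure rate is $(\log n/n)^{1/2}$. The corresponding estimate with overlapping slices does obey the law of the iterated logarithm. Both cluster sets are found. Under somewhat stronger conditions, and for slice sizes that increase to infinity no faster than a specified power of $n$, the iterated logarithm rate is restored if and only if $c$ is at least of order $\log n/\log\log n$. For fixed $c$ we also find the critical eigenvalue threshold for strongly consistent choice of the dimension. This needs a fourth moment but no smoothness.

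*AMS 2020 subject classifications.* Primary 62G20, 60F15; secondary 62G30.

*Key words and phrases.* Concomitants, dimension reduction, law of the iterated logarithm, optional stopping, sliced inverse regression.

## 1. Introduction.

Let $(Y_i,X_i)$, $i\ge1$, be independent copies of a real response $Y$ and a predictor $X\in\mathbf R^p$. Sliced inverse regression, or SIR [Li (1991)], searches for a few linear combinations of $X$ that carry the information about $Y$. It does so through the leading eigenvectors of $I-\Omega_X^{-1/2}\Lambda\Omega_X^{-1/2}$, where $\Omega_X=\mathrm{cov}(X)$ and $\Lambda=E\{\mathrm{cov}(X|Y)\}$.

To estimate $\Lambda$, sort the first $n$ observations on $Y$ and denote the predictors, in that order, by $X_{(1)*},\dots,X_{(n)*}$. For an integer $c\ge2$, let $S_{n,i}$ be the sample covariance matrix, with divisor $c-1$, of $X_{(i+1)*},\dots,X_{(i+c)*}$. Disjoint and overlapping slices give, respectively,

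$$\hat\Lambda_n=\frac cn\sum_{h=0}^{[n/c]-1}S_{n,hc},\qquad \tilde\Lambda_n=\frac1n\sum_{i=0}^{n-c}S_{n,i}.\tag{1.1}$$

For $c=2$, $\hat\Lambda_n$ is Li's two-slice estimate. Hsing and Carroll (1992) proved that it is root $n$ consistent and asymptotically normal. They also wrote down $\tilde\Lambda_n$ for $c=2$ and remarked that it behaves in much the same way.

Zhu and Ng (1995) extended the normal limit to other fixed and growing $c$. Zhu, Miao and Peng (2006) obtained weak and strong convergence with growing $p$ and proposed an information criterion for the dimension. Lin, Zhao and Liu (2018) determined how large $p$ may be for consistency, and Zhang, Yu and Wu (2019) studied overlapping slices. Closely related statistics occur in sensitivity analysis and rank correlation. Their variances and normal limits have been studied by Klein and Rochet (2024), Chhaibi, Gamboa and Pellegrini (2026) and Ngou, Li, Lin and Cai (2026). To our knowledge, no exact almost sure rate is available for either estimate in (1.1).

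A normal limit describes one sample size at a time. Consider instead what happens when a further observation arrives. Only a few terms of $\tilde\Lambda_n$ change. In the two-slice estimate, however, every point above the newcomer gets a different partner. Does this repeated regrouping affect the rate of convergence?

It does. Take $p=1$ and $c=2$, and write $\varepsilon=X-E(X|Y)$ and $V(Y)=\mathrm{var}(X|Y)$. For continuous $Y$, under the conditions of Theorem 2.1 of Hsing and Carroll (1992), we prove that almost surely

$$\limsup_{n\to\infty}\Big(\frac n{2\log n}\Big)^{1/2}(\hat\Lambda_n-\Lambda)=\{EV^2(Y)\}^{1/2},$$

$$\limsup_{n\to\infty}\Big(\frac n{2\log\log n}\Big)^{1/2}(\tilde\Lambda_n-\Lambda)=\{\mathrm{var}(\varepsilon^2)+EV^2(Y)\}^{1/2}.$$

The reason is that $\hat\Lambda_n-\tilde\Lambda_n$ is essentially an alternating sum of products of neighboring residuals. Each insertion reverses the signs above a random place, so the sum soon forgets its past, although almost all of the data are unchanged.

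Single logarithms are familiar for delayed sums [Lai (1974)] and for arrays with independent rows [Hu and Weber (1992)], and a passage from $\log$ to $\log\log$ occurs for increments of the Wiener process [Csörgő and Révész (1979)]. In those problems the different trials use different data. Here they use the same data.

Section 2 treats fixed $c$. Section 3 lets $c$ grow and locates a transition at $\log n/\log\log n$. Section 4 gives the consequences for the estimated directions and dimension. The Appendix contains the technical work, including a maximal inequality for overlapping slices and a description of the set swept out by the alternating sum.

## 2. Almost sure asymptotics of $\hat\Lambda_n$ and $\tilde\Lambda_n$.

Theorem 2.1 is the law of the single logarithm for $\hat\Lambda_n$. Theorem 2.2 shows that the same instability is present over very short stretches of the sample. Both rest on Theorem A.10 in the Appendix. Theorem 2.3 is the law of the iterated logarithm for $\tilde\Lambda_n$.

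*Throughout the paper, $Y$ has a continuous distribution function $F$ and $E|X|^4<\infty$.* Define

$$U=F(Y),\quad m(y)=E(X|Y=y),\quad \varepsilon=X-m(Y),\quad V(y)=E(\varepsilon\varepsilon^T|Y=y),$$

and put $\ell_n=\log\log n$. For a function $\zeta$ of $(Y,X)$, $\zeta_i$ is its value at observation $i$, and $\zeta_{(i)}$ is its value at the observation whose response has rank $i$ among the first $n$. An asterisk on $P$, $E$, var or cov indicates conditioning on the whole sequence $Y_1,Y_2,\dots$. Under $P^*$ the observations are independent and all ranks are fixed. The letter $C$ denotes constants, which may change from line to line.

Give the symmetric $p\times p$ matrices the inner product $\langle A,H\rangle=\mathrm{tr}(AH)$ and norm $|\cdot|$. A nonnegative quadratic form $q$ on this space determines the ellipsoid

$$\mathcal E(q)=\{H:\langle A,H\rangle\le q(A)^{1/2}\text{ for all }A\}.$$

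We need the forms

$$q_0(A)=\mathrm{var}(\varepsilon^TA\varepsilon),\qquad q_1(A)=E\,\mathrm{tr}\{AV(Y)AV(Y)\},$$

their ellipsoids $\mathcal E_0$ and $\mathcal E_1$, and the constants

$$\tau_c^2=\frac{2(c+1)}{3c(c-1)},\qquad \rho_c^2=\frac{2(2c-1)}{3c(c-1)}.$$

We write $H_n\rightsquigarrow\mathcal E$ if, almost surely, the sequence $H_n$ is bounded and its set of limit points is $\mathcal E$.

Let $\hat B_n$ and $\tilde B_n$ be the statistics (1.1) computed from the $m(Y_i)$ instead of the $X_i$. They represent the bias. To make them negligible we sometimes use the following condition, with $r\ge4$.

**Condition (S$_r$).** $E|X|^r<\infty$. For every $B>0$, the supremum of $\sum_{i=2}^n|m(y_i)-m(y_{i-1})|$ over $-B\le y_1\le\dots\le y_n\le B$ is $o(n^{1/r})$. There are $B_0>0$ and a nondecreasing $\tilde m$ on $(B_0,\infty)$ such that $|\tilde m(y)|^rP(|Y|>y)\to0$ as $y\to\infty$, and
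$$|m(x)-m(y)|\le|\tilde m(|x|)-\tilde m(|y|)|$$
whenever $x,y>B_0$ or $x,y<-B_0$.

Condition (S$_4$) is the hypothesis of Theorem 2.1 of Hsing and Carroll (1992). We distinguish two cases.

* **Case I.** The slice size $c$ is fixed.
* **Case II.** (S$_r$) holds for some $r>4$, and $c=c_n$ is nondecreasing, tends to infinity and is $O(n^\gamma)$ for some $\gamma<1/2-2/r$.

The following decomposition serves in both. For an array $a=(a_{ij})$, put

$$Q_n^a(\zeta,\eta)=\sum_{i,j\le n}a_{ij}\zeta_{(i)}\eta_{(j)}^T.$$

Let $w_0=0$ and $w_k=(c-k)_+/\{c(c-1)\}$ for $k\ge1$, and define

$$\hat a_{ij}=\frac{I(i\ne j,\ \lceil i/c\rceil=\lceil j/c\rceil)}{c-1},\qquad \tilde a_{ij}=w_{|i-j|},\qquad d_{ij}=\tilde a_{ij}-\hat a_{ij}.$$

For $1\le k<c$, the sequence $i\mapsto d_{i,i+k}$ has period $c$, mean zero and mean square $k(c-k)/\{c(c-1)\}^2$. Hence

$$\frac4c\sum_{i=1}^c\sum_{k\ge1}d_{i,i+k}^2=\tau_c^2\ge\frac2{3c},\qquad 4\sum_{k\ge1}w_k^2=\rho_c^2.\tag{2.1}$$

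Expanding the sample covariances gives

$$n\hat\Lambda_n=\sum_{i\le n}X_iX_i^T-Q_n^{\hat a}(X,X)+O\Big(c\max_{i\le n}|X_i|^2\Big),$$

and likewise for $\tilde\Lambda_n$, $\hat B_n$ and $\tilde B_n$. The remainders come from the ends of the sample and are almost surely $o(n^{1/2})$ in both cases. Set

$$L_n=\sum_{i\le n}(\varepsilon_i\varepsilon_i^T-\Lambda),\qquad G_n=L_n-Q_n^{\tilde a}(\varepsilon,\varepsilon),\qquad D_n=Q_n^d(\varepsilon,\varepsilon),$$

$$\hat R_n=\sum_{i\le n}\varepsilon_im_i^T-Q_n^{\hat a}(\varepsilon,m),\qquad \tilde R_n=\sum_{i\le n}\varepsilon_im_i^T-Q_n^{\tilde a}(\varepsilon,m).$$

Then, almost surely,

$$n(\hat\Lambda_n-\hat B_n-\Lambda)=G_n+D_n+\hat R_n+\hat R_n^T+o(n^{1/2}),\tag{2.2}$$

$$n(\tilde\Lambda_n-\tilde B_n-\Lambda)=G_n+\tilde R_n+\tilde R_n^T+o(n^{1/2}).\tag{2.3}$$

**THEOREM 2.1.** *For fixed $c$,*

$$\Big(\frac n{2\log n}\Big)^{1/2}(\hat\Lambda_n-\hat B_n-\Lambda)\rightsquigarrow\tau_c\mathcal E_1.$$

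*Under* (S$_4$), *$\hat B_n$ may be omitted.*

REMARKS. (i) Since $q_1(I)=E\,\mathrm{tr}\,V^2(Y)$, the cluster set is $\{0\}$ only when $\Lambda=0$. No regularity of $V$ is assumed.

(ii) The normal limit of Hsing and Carroll (1992) and Zhu and Ng (1995) has variance $q_0+2q_1/(c-1)$, and $2/(c-1)=\rho_c^2+\tau_c^2$. Our theorems split this variance in two. The part $q_0+\rho_c^2q_1$ carries an iterated logarithm, and the part $\tau_c^2q_1$ carries a single one. For large $c$, $\rho_c^2$ is about two thirds of $2/(c-1)$, the ratio known for overlapping batch means [Meketon and Schmeiser (1984)].

PROOF OF THEOREM 2.1. By the Hartman–Wintner theorem and Lemma A.5, $G_n=O\{(n\ell_n)^{1/2}\}$ almost surely. By Lemma A.6, $\hat R_n=o\{(n\log n)^{1/2}\}$, and the same holds for $n\hat B_n$ under (S$_4$). Only $D_n$ remains in (2.2), and $D_n/(2n\log n)^{1/2}\rightsquigarrow\tau_c\mathcal E_1$ by Theorem A.10(a). □

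**THEOREM 2.2.** *Let $c$ be fixed, and let $k_n\le n$ tend to infinity, however slowly. Then the set*

$$\Big\{\Big(\frac l{2\log k_n}\Big)^{1/2}(\hat\Lambda_l-\hat B_l-\Lambda):\ n\le l\le n+k_n\Big\}$$

*converges in probability to $\tau_c\mathcal E_1$ in the Hausdorff distance. Under* (S$_4$), *$\hat B_l$ may be omitted.*

Thus, to first order, $k_n$ extra observations produce the same extremes in $D_l$ as $k_n$ independent draws from its normal approximation.

PROOF. Kolmogorov's inequality and Lemma A.5 give $\max_{n\le l\le2n}|G_l|=O_p(n^{1/2})$. Now use (2.2), Lemma A.6 and Theorem A.10(b). □

**THEOREM 2.3.** *For fixed $c$,*

$$\Big(\frac n{2\log\log n}\Big)^{1/2}(\tilde\Lambda_n-\tilde B_n-\Lambda)\rightsquigarrow\mathcal E(q_0+\rho_c^2q_1).$$

*Under* (S$_4$), *$\tilde B_n$ may be omitted.*

PROOF. Write $q=q_0+\rho_c^2q_1$. By (2.3) and Lemma A.6, it is enough to show that $G_n/(2n\ell_n)^{1/2}\rightsquigarrow\mathcal E(q)$. Put

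$$\varepsilon'=\varepsilon I(|\varepsilon|\le M)-E\{\varepsilon I(|\varepsilon|\le M)|Y\},\tag{2.4}$$

and define $G_n'$ and $q'$ from $\varepsilon'$. Bilinearity, Lemma A.5 and the Hartman–Wintner theorem show that

$$\limsup|G_n-G_n'|/(n\ell_n)^{1/2}\le C\|\varepsilon\|_4\|\varepsilon-\varepsilon'\|_4\quad\text{a.s.}$$

As $M\to\infty$, the right side tends to zero and $\mathcal E(q')\to\mathcal E(q)$. We may therefore assume that $\varepsilon$ is bounded.

Fix $A$, let $t=(2\ell_n/n)^{1/2}$ and write

$$\langle A,G_n\rangle=\sum_{i\le n}\langle A,V(Y_i)-\Lambda\rangle+W_n,\qquad E^*W_n=0.$$

Lemma A.7 gives $\log E^*e^{tW_n}=\frac12t^2\mathrm{var}^*W_n+O(nt^3)$. The diagonal and off-diagonal terms of $W_n$ are conditionally uncorrelated. By Lemma A.8, therefore, $n^{-1}\mathrm{var}^*W_n$ converges boundedly to

$$v=E\,\mathrm{var}(\varepsilon^TA\varepsilon|Y)+\rho_c^2q_1(A).$$

Changing one $Y_i$ changes $\mathrm{var}^*W_n$ by $O(1)$. By the bounded differences inequality [McDiarmid (1989)], any fixed deviation of $n^{-1}\mathrm{var}^*W_n$ from $v$ has exponentially small probability in $n$. Since $|t\langle A,G_n\rangle|\le Ctn=o(n)$, such deviations may be ignored, and

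$$\log Ee^{t\langle A,G_n\rangle}=\ell_n\{\mathrm{var}\langle A,V(Y)\rangle+v+o(1)\}=\ell_n\{q(A)+o(1)\}.$$

By the Gärtner–Ellis theorem [Dembo and Zeitouni (1998), Theorem 2.3.6], $G_n/(2n\ell_n)^{1/2}$ satisfies a large deviation principle with speed $2\ell_n$ and rate

$$\mathcal I(H)=\sup_A\{\langle A,H\rangle-q(A)/2\}.$$

Note that $\mathcal E(q)=\{\mathcal I\le1/2\}$.

Next apply Lemma A.4 with $x=3\ell_N$ and with $M$ a bound for $|\varepsilon|$. Use Hoeffding's inequality for the complement of the event $\mathcal O_N$ in that lemma, and its maximal form for $L_n$. For $0<\delta\le1/2$ and large $N$, this yields

$$P\Big\{\max_{(1-\delta)N\le n\le N}|G_n-G_N|>C(\delta N\ell_N)^{1/2}\Big\}\le(\log N)^{-2},\tag{2.5}$$

with $C$ free of $\delta$.

The probability that $G_N/(2N\ell_N)^{1/2}$ falls outside a given neighborhood of $\mathcal E(q)$ is at most $(\log N)^{-1-a}$ for some $a>0$ and all large $N$. Apply the Borel–Cantelli lemma and (2.5) along $N_j=\lceil(1-\delta/2)^{-j}\rceil$, and let $\delta\to0$. This proves boundedness and shows that all limit points lie in $\mathcal E(q)$.

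Conversely, let $\mathcal I(H)<1/2$; such points are dense in $\mathcal E(q)$. Put $n_j=j^j$, and let $G^{[j]}$ be the statistic $G$ computed from observations $n_{j-1}+1,\dots,n_j$. These statistics are independent. The probability that $G^{[j]}/(2n_j\ell_{n_j})^{1/2}$ lies in a given neighborhood of $H$ is eventually at least $(j\log j)^{-a}$ for some $a<1$. Hence this happens infinitely often.

By exchangeability, $G_{n_j}-G^{[j]}$ has the same law as $G_{n_j}-G_{n_j-n_{j-1}}$. By (2.5), it is almost surely $o\{(n_j\ell_{n_j})^{1/2}\}$. Thus $H$ is a limit point. □

## 3. Asymptotics for growing slices.

Larger slices make $D_n$ smaller, and once $c_n\to\infty$ it is negligible on the root $n$ scale of the normal limit. For the almost sure behavior, more is needed. Put

$$\kappa_n=c_n\frac{\log\log n}{\log n}.$$

**THEOREM 3.1.** *Assume Case* II.

(a) *$(n/2\ell_n)^{1/2}(\tilde\Lambda_n-\Lambda)\rightsquigarrow\mathcal E_0$.*

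(b) *If $\Lambda\ne0$, then $\hat\Lambda_n-\Lambda=O\{(\ell_n/n)^{1/2}\}$ almost surely if and only if $\liminf\kappa_n>0$.*

(c) *If $\kappa_n\to\kappa\in(0,\infty]$, then, with the sum taken in the sense of Minkowski,*

$$\Big(\frac n{2\ell_n}\Big)^{1/2}(\hat\Lambda_n-\Lambda)\rightsquigarrow\mathcal E_0+\Big(\frac2{3\kappa}\Big)^{1/2}\mathcal E_1.$$

(d) *If $\kappa_n\to0$, then $\{3nc_n/(4\log n)\}^{1/2}(\hat\Lambda_n-\Lambda)\rightsquigarrow\mathcal E_1$.*

REMARK. For $p=1$, the upper limit in (c) is $\{\mathrm{var}(\varepsilon^2)\}^{1/2}+\{2EV^2(Y)/(3\kappa)\}^{1/2}$. Standard deviations add here, not variances, because $D_n$ visits its whole cluster set while $L_n$ hardly moves.

PROOF OF THEOREM 3.1. By (2.2), (2.3) and Lemmas A.5 and A.6, almost surely

$$n(\tilde\Lambda_n-\Lambda)=L_n+o\{(n\ell_n)^{1/2}\},\qquad n(\hat\Lambda_n-\Lambda)=L_n+D_n+o\{(n\ell_n)^{1/2}\}.$$

The classical laws for independent vectors [Strassen (1964), Finkelstein (1971)] give $L_n/(2n\ell_n)^{1/2}\rightsquigarrow\mathcal E_0$ and

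$$\limsup_{n\to\infty}\max_{n\le l\le(1+\delta)n}|L_l-L_n|/(n\ell_n)^{1/2}\le C\delta^{1/2}\quad\text{a.s.}\tag{3.1}$$

This proves (a).

By Lemma A.3, eventually $|D_n|^2\le Cn\max(\ell_n/\kappa_n,1)$. This gives sufficiency in (b) and the case $\kappa=\infty$ of (c).

If $\kappa_n$ has a finite limit, then $c_n\le\log n$ eventually, so Theorem A.10 applies. Also $\tau_{c_n}^2\sim2/(3c_n)$. Part (d) follows, as does the assertion in (c) that the sequence is bounded with all limit points in the stated sum.

For the reverse inclusion, take $H_0\in\mathcal E_0$ and $H_1\in\mathcal E_1$. There are arbitrarily large $n$ with $L_n/(2n\ell_n)^{1/2}$ close to $H_0$. For each of them, Theorem A.10(a) supplies $l\in[n,(1+\delta)n]$ with $D_l/(2l\ell_l)^{1/2}$ close to $\{2/(3\kappa)\}^{1/2}H_1$. Use (3.1) and let $\delta\to0$.

Finally, suppose that $\kappa_{n_j}\to0$. On $[n_j/2,n_j]$ we have $c_l\le c_{n_j}$, so there $c_l$ agrees with $\min(c_l,[\log l])$ for large $j$. Apply Theorem A.10(a) to the latter sequence. Since $\mathcal E_1\ne\{0\}$, there is $a>0$ such that, for large $j$, some $l$ in this interval has

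$$|D_l|^2\ge a\,l\log l/c_l=a\,l\ell_l/\kappa_l.$$

As $\kappa_l\to0$ uniformly on these intervals, necessity in (b) follows. □

## 4. Asymptotics of the eigenvalues and eigenvectors.

We return to fixed $c$ and make no smoothness assumption. Suppose that $\Omega_X$ is nonsingular, and standardize so that $\Omega_X=I$. Let $\Gamma=I-\Lambda=\mathrm{cov}\{m(Y)\}$ have rank $K<p$ and Moore–Penrose inverse $\Gamma^+$. Let $P$ project onto its range, which is the space that SIR estimates, and put $P_\perp=I-P$.

With $\hat\Omega_n$ the sample covariance matrix of the predictors, let $\hat\lambda_{n,1}\ge\dots\ge\hat\lambda_{n,p}$ be the eigenvalues of

$$\hat\Gamma_n=I-\hat\Omega_n^{-1/2}\hat\Lambda_n\hat\Omega_n^{-1/2}.$$

Let $\hat P_n$ project onto the span of its first $K$ eigenvectors. Define $r_n=(2\log n/n)^{1/2}$ and

$$a_*=\tau_c\max_{|b|=1,\ Pb=0}\big[E\{b^TV(Y)b\}^2\big]^{1/2}.$$

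Jensen's inequality gives $a_*\ge\tau_c$. Equality holds if $X$ is normal and $Y$ depends on $X$ only through $PX$. In that case $a_*=1$ for the two-slice estimate, whatever the values of $p$ and $K$.

**THEOREM 4.1.** *Under the assumptions of this section, the following hold.*

(a) *$r_n^{-1}(\hat P_n-P)\rightsquigarrow\{\tau_c(P_\perp H\Gamma^++\Gamma^+HP_\perp):H\in\mathcal E_1\}$.*

(b) *$\limsup\hat\lambda_{n,K+1}/r_n=a_*$ almost surely. Consequently, for $a>0$, the number of eigenvalues exceeding $ar_n$ is almost surely equal to $K$ for all large $n$ if $a>a_*$, and almost surely exceeds $K$ infinitely often if $a<a_*$.*

(c) *If $k_n\to\infty$ and $k_n\le n$, then*

$$(2\log k_n)^{-1/2}\max_{n\le l\le n+k_n}l^{1/2}\hat\lambda_{l,K+1}\to_pa_*.$$

(d) *If $\tilde\Lambda_n$ is used in place of $\hat\Lambda_n$, then the error in the projection and the last $p-K$ eigenvalues are almost surely $O\{(\ell_n/n)^{1/2}\}$.*

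REMARK. Thresholds of iterated logarithm order, in the manner of Hannan and Quinn (1979), therefore fail with disjoint slices. With overlapping slices they succeed if the constant is large enough. Part (c) concerns optional stopping. Suppose that a test rejects dimension $K$ when $l^{1/2}\hat\lambda_{l,K+1}$ exceeds a fixed critical value. If it is repeated after each of $k_n\to\infty$ further observations, it rejects the true dimension with probability tending to one.

PROOF OF THEOREM 4.1. Almost surely $\hat\Omega_n-I=O\{(\ell_n/n)^{1/2}\}$. By Theorem 2.1,

$$\hat\Gamma_n=\Gamma_n+\Xi_n,\qquad \Gamma_n=\Gamma-\hat B_n,\qquad \Xi_n/r_n\rightsquigarrow\tau_c\mathcal E_1,$$

where we used the symmetry of $\mathcal E_1$.

The differences $m(Y_i)-m(Y_j)$ lie in the range of $\Gamma$, so $\hat B_n=P\hat B_nP$. Also $\hat B_n\to0$ by Lemma A.6. Hence, for large $n$, $\Gamma_n$ has the same range as $\Gamma$, its nonzero eigenvalues are positive and bounded away from zero, and $\Gamma_n^+\to\Gamma^+$. First order perturbation theory [Kato (1966), Chapter II] now gives

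$$\hat P_n-P=P_\perp\Xi_n\Gamma_n^++\Gamma_n^+\Xi_nP_\perp+O(|\Xi_n|^2),$$

$$\hat\lambda_{n,K+1}=\max_{|b|=1,\ Pb=0}b^T\Xi_nb+O(|\Xi_n|^2).$$

Parts (a) and (b) follow, since $\max_{H\in\mathcal E_1}b^THb=q_1(bb^T)^{1/2}$.

For (c), use the same expansion with Theorem 2.2 and the bound $\max_{n\le l\le2n}|\hat\Omega_l-I|=O_p(n^{-1/2})$. For (d), use Theorem 2.3 and Weyl's inequality. □

## APPENDIX

**Technical results.** Lemmas A.1–A.5 bound the forms $Q_n^a$, and Lemma A.6 disposes of the terms involving $m$. Lemmas A.7–A.9 prepare for Theorem A.10.

Call an array *admissible* if $|a_{ij}|\le2/c$, and $a_{ij}=0$ unless $1\le|i-j|\le c$. The arrays $\hat a$, $\tilde a$ and $d$ are admissible. Call $\zeta$ *centered* if $E(\zeta|Y)=0$.

In Lemmas A.1–A.5, $\zeta$ and $\eta$ are real functions of $(Y,X)$ with finite fourth moments, $\zeta$ is centered and $s=\|\zeta\|_4\|\eta\|_4>0$. In Case II we also require that $\eta$ be centered and that both have finite $r$th moments. The constants $C$ in these lemmas are absolute if $\eta$ is centered, and otherwise depend only on $c$. Vectors are handled coordinatewise.

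Put $Z=|\zeta|\vee|\eta|$ and

$$\zeta^M=\zeta I(Z\le M)-E\{\zeta I(Z\le M)|Y\}.$$

Define $\eta^M$ in the same way if $\eta$ is centered, and as $\eta I(Z\le M)$ otherwise. Both are bounded by $2M$. Moreover, $(\zeta^M)^4\le8\{\zeta^4+E(\zeta^4|Y)\}$, and similarly for $\eta$.

Let $\mathcal O_N^*$ be the event that, for all $n\ge N/2$,

$$\sum_{i\le n}E^*\zeta_i^4\le2nE\zeta^4,\qquad\sum_{i\le n}E^*\eta_i^4\le2nE\eta^4.$$

Let $\mathcal O_N\subset\mathcal O_N^*$ require in addition the same inequalities without $E^*$. By the strong law, $\mathcal O_N$ increases to an event of probability one.

**LEMMA A.1.** *Let $a$ be admissible, $n\ge N/2$ and $Q=Q_n^a(\zeta^M,\eta^M)$. On $\mathcal O_N^*$,*

$$E^*e^{tQ}\le\exp(Ct^2s^2n/c)\quad\text{if }|t|cM^2\le1.\tag{A.1}$$

*Consequently, if $x\ge1$, $1\le\bar c\le c$ and $cM^2(\bar cx/n)^{1/2}\le s$, then on $\mathcal O_N^*$,*

$$P^*\{|Q|>Cs(nx/\bar c)^{1/2}\}\le2e^{-x}.\tag{A.2}$$

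PROOF. Let $W_h$ be the sum of the terms of $Q$ with $\lceil i/c\rceil=h$. Then $E^*W_h=0$ and $|W_h|\le16cM^2$. Within each residue class of $h$ modulo 3, the $W_h$ are conditionally independent. Hölder's inequality and a Taylor expansion give

$$E^*e^{tQ}\le\prod_h(E^*e^{3tW_h})^{1/3}\le\exp\Big(Ct^2\sum_hE^*W_h^2\Big).$$

Furthermore,

$$\sum_hE^*W_h^2\le C\sum_{i,j}a_{ij}^2\,E^*(\zeta^M_{(i)})^2\,E^*(\eta^M_{(j)})^2.$$

If $\eta$ is centered, this holds because terms belonging to different unordered pairs are uncorrelated. Otherwise it follows from the Cauchy–Schwarz inequality, with $C$ depending on $c$. The row and column sums of $(a_{ij}^2)$ are at most $8/c$, so the last expression is at most $Cs^2n/c$ on $\mathcal O_N^*$.

For (A.2), use Markov's inequality with $t=\pm s^{-1}(\bar cx/n)^{1/2}$. □

The next lemma follows the truncation argument of de Acosta (1983). Define

$$T_n(M)=\sum_{i\le n}\big[Z_i^2I(Z_i>M)+E^*\{Z_i^2I(Z_i>M)\}\big].$$

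**LEMMA A.2.** *For admissible $a$,*
$$|Q_n^a(\zeta,\eta)-Q_n^a(\zeta^M,\eta^M)|\le CT_n(M).$$
*Moreover:*

(a) *if $u_n=\log n$ or $u_n=\ell_n$, and $\theta>0$, then $T_n\{\theta(n/u_n)^{1/4}\}=o\{(nu_n)^{1/2}\}$ almost surely;*

(b) *if $EZ^r<\infty$ with $r>4$, then $T_n(n^{1/r})=o(n^{1/2})$ almost surely;*

(c) *$M^2n^{-1}ET_n(M)\to0$ as $M\to\infty$, uniformly in $n$.*

PROOF. Both $|\zeta-\zeta^M|$ and $|\eta-\eta^M|$ are at most
$$e=ZI(Z>M)+E\{ZI(Z>M)|Y\}.$$
Hence
$$|\zeta_i\eta_j-\zeta_i^M\eta_j^M|\le2M(e_i+e_j)+e_ie_j.$$
Since $\sum_{i\le n}(Me_i+e_i^2)\le3T_n(M)$ and $(|a_{ij}|)$ has bounded row and column sums, the first assertion follows.

In (a), the levels $M_n=\theta(n/u_n)^{1/4}$ eventually increase. Starting from a sufficiently large index, the sum of $(nu_n)^{-1/2}$ over $\{n:M_n<z\}$ is at most $C\theta^{-2}z^2$. Thus

$$\sum_n(nu_n)^{-1/2}E\{Z^2I(Z>M_n)\}\le C\theta^{-2}EZ^4<\infty.$$

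Kronecker's lemma, together with $I(Z_i>M_n)\le I(Z_i>M_i)$ for large $i\le n$, gives (a).

Part (b) is proved in the same way from $E\{Z^2I(Z>n^{1/r})\}\le n^{2/r-1}EZ^r$. Part (c) follows from $EZ^4<\infty$. □

**LEMMA A.3.** *Let $a$ be admissible for the slice size in use.*

(a) *In either case, almost surely for all large $n$,*
$$|Q_n^a(\zeta,\eta)|\le Cs\{n\log n/\min(c_n,\log n)\}^{1/2}.$$

(b) *In Case* I, *if $k_n\to\infty$ and $k_n\le n$, then with probability tending to one,*
$$\max_{n\le l\le n+k_n}|Q_l^a(\zeta,\eta)|\le Cs(n\log k_n)^{1/2}.$$

PROOF. For (a), apply (A.2) with $x=2\log n$ and $\bar c=\min(c_n,\log n)$. In Case I take $M=\theta(n/\log n)^{1/4}$ with $\theta$ small. In Case II take $M=n^{1/r}$, which is permitted because $\gamma+2/r<1/2$. Conclude by the Borel–Cantelli lemma and Lemma A.2.

For (b), take $x=2\log k_n$, $\bar c=1$ and $M=\theta(n/\log k_n)^{1/4}$. Sum (A.2) over $l$, and bound all the truncation errors by $CT_{2n}(M)$, using Lemma A.2(c). □

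The weights $\tilde a_{ij}$ depend only on $|i-j|$. This is what makes the following maximal inequality possible.

**LEMMA A.4.** *Let $\tilde Q_n=Q_n^{\tilde a}(\zeta^M,\eta^M)$, with the same $c$ for all $n$. If $0<\delta\le1/2$, $x\ge1$ and $cM^2x^{1/2}\le s(\delta N)^{1/2}$, then*

$$P\Big(\mathcal O_N,\ \max_{(1-\delta)N\le n\le N}|\tilde Q_n-\tilde Q_N|>Cs(\delta Nx)^{1/2}\Big)\le4e^{-x}.$$

PROOF. We remove the observations one at a time. Let $\mathcal G_n$ be generated by the unordered collection of the first $n$ observations and by all later ones. Given $\mathcal G_n$, the rank of observation $n$ is uniform on $\{1,\dots,n\}$.

If this rank is $u$, then
$$\tilde Q_{n-1}-\tilde Q_n=\sum_{i\ne j}b^{(u)}_{ij}\zeta^M_{(i)}\eta^M_{(j)}.$$
Here, with $k=|i-j|$, the coefficient $b_{ij}^{(u)}$ equals $-w_k$ if $u\in\{i,j\}$, equals $w_{k-1}-w_k$ if $u$ lies strictly between $i$ and $j$, and is zero otherwise. Direct summation gives

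$$\sum_{i\neq j}|b_{ij}^{(u)}|\le3,\qquad\sum_u|b_{ij}^{(u)}|\le\frac2c\,I(1\le|i-j|\le c).\tag{A.3}$$

In particular $a'_{ij}=\sum_ub_{ij}^{(u)}$ is admissible, and

$$\tilde Q_{n-1}-\tilde Q_n=n^{-1}Q_n^{a'}(\zeta^M,\eta^M)+e_n,\qquad E(e_n|\mathcal G_n)=0.$$

By (A.3) and the Cauchy–Schwarz inequality, $|e_n|\le CM^2$ and

$$E(e_n^2|\mathcal G_n)\le\frac Cn\Big\{\sum_{i\le n}(\zeta_i^M)^4\sum_{i\le n}(\eta_i^M)^4\Big\}^{1/2},$$

which is at most $Cs^2$ on $\mathcal O_N$.

Freedman's (1975) inequality states that a martingale with increments bounded by $b$ reaches level $y$, with predictable variation at most $v$, with probability at most $\exp\{-y^2/(2v+2by)\}$. Apply it to $e_N,e_{N-1},\dots$, and note that $M^2x\le s(\delta Nx)^{1/2}$. On $\mathcal O_N$, all the partial sums in question are at most $Cs(\delta Nx)^{1/2}$ in absolute value, except with probability $2e^{-x}$.

The remaining terms contribute at most $2\delta\bar Q$, where $\bar Q$ is the average of $|Q_n^{a'}(\zeta^M,\eta^M)|$ over the at most $\delta N$ steps. With $t=s^{-1}(x/N)^{1/2}$, Jensen's inequality and (A.1) give $E^*e^{t\bar Q}\le2e^{Cx}$ on $\mathcal O_N^*$. Hence $\bar Q\le Cs(Nx)^{1/2}$ there, except with probability $2e^{-x}$. □

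**LEMMA A.5.** *In Case* I,

$$\limsup\frac{|Q_n^{\tilde a}(\zeta,\eta)|}{(n\ell_n)^{1/2}}\le Cs\quad\text{a.s.},\qquad\max_{n\le l\le2n}|Q_l^{\tilde a}(\zeta,\eta)|=O_p(n^{1/2}).$$

*In Case* II, *$Q_n^{\tilde a}(\zeta,\eta)=o\{(n\ell_n)^{1/2}\}$ almost surely.*

PROOF. Fix $\delta$, and let $N=N_j=\lceil(1-\delta/2)^{-j}\rceil$ and $x=3\ell_N$. Take $M=\theta(N/\ell_N)^{1/4}$ with $\theta$ small in Case I, and $M=N^{1/r}$ in Case II.

Apply (A.2) at $n=N$ with $\bar c=c$, and apply Lemma A.4. In Case II do this for every slice size $c\le\log N$. The exceptional probabilities total at most $6(\log N_j)^{-2}$, which is summable in $j$. The truncation errors are at most $CT_N(M)=o\{(N\ell_N)^{1/2}\}$. Thus, almost surely, for large $n$ with $c_n\le\log n$,

$$|Q_n^{\tilde a}(\zeta,\eta)|\le Cs\{c_n^{-1/2}+\delta^{1/2}+o(1)\}(n\ell_n)^{1/2}.$$

When $c_n>\log n$, Lemma A.3 gives the bound $Csn^{1/2}$. Letting $\delta\to0$ proves both almost sure assertions.

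For the bound in probability, take $N=2n$, $\delta=1/2$, a large fixed $x$ and $M=\theta N^{1/4}$ with $\theta$ small. Use (A.2), Lemma A.4 and Lemma A.2(c). □

**LEMMA A.6.** *Let $k_n\to\infty$ with $k_n\le n$.*

(a) *In Case* I, *almost surely $\hat B_n\to0$, $\tilde B_n\to0$, $\hat R_n=o\{(n\log n)^{1/2}\}$ and $\tilde R_n=o\{(n\ell_n)^{1/2}\}$. Also,*
$$\max_{n\le l\le n+k_n}|\hat R_l|=o_p\{(n\log k_n)^{1/2}\}.$$

(b) *In Case* I *under* (S$_4$), *$n\hat B_n$ and $n\tilde B_n$ are almost surely $o\{(n\ell_n)^{1/2}\}$, and*
$$\max_{n\le l\le2n}l|\hat B_l|=o_p(n^{1/2}).$$

(c) *In Case* II, *$n\hat B_n$, $n\tilde B_n$, $\hat R_n$ and $\tilde R_n$ are almost surely $o(n^{1/2})$.*

PROOF. Put

$$\Delta_n=\sum_{i<n}|m_{(i+1)}-m_{(i)}|,\qquad\Delta_n^{(2)}=\sum_{i<n}|m_{(i+1)}-m_{(i)}|^2.$$

Apart from at most $2c$ rows at the ends, the rows of $\hat a$ and $\tilde a$ sum to one. Therefore, whatever the function $m$,

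$$|\hat R_n|+|\tilde R_n|\le Cc\max_{i\le n}|\varepsilon_i|\Big(\Delta_n+\max_{i\le n}|m_i|\Big),\qquad n(|\hat B_n|+|\tilde B_n|)\le Cc\Delta_n^2.\tag{A.4}$$

For fixed $c$, the last bound can be replaced by $C\Delta_n^{(2)}$.

For (a), write $m(Y)=g(U)+\eta$, with $g$ Lipschitz on $[0,1]$ and $\|\eta\|_4\le\delta$. Then

$$\Delta_n^{(2)}\le O(1)+8\sum_{i\le n}|\eta_i|^2,$$

which gives the assertions about $\hat B_n$ and $\tilde B_n$. The terms $\hat R_n$ and $\tilde R_n$ are linear in $m$. By (A.4), the contribution of $g$ is almost surely $o(n^{1/4})$. The contribution of $\eta$ is $\sum\varepsilon_i\eta_i^T-Q_n^a(\varepsilon,\eta)$, with $a=\hat a$ or $\tilde a$. It is bounded on each of the stated scales by $C\delta$, by the Hartman–Wintner theorem, Kolmogorov's inequality and Lemmas A.3 and A.5. Let $\delta\to0$.

Now assume (S$_r$). Choose $y_n$ with $P(|Y|>y_n)=1/n$, and let $\mu_n$ count the $i\le n$ with $|Y_i|>y_n$. Then $E\mu_n=1$. For $2^j\le n<2^{j+1}$, all the $\mu_n$ are bounded by a single binomial variable of mean 2. It exceeds $2\log j$ with probability $O(j^{-2})$, so almost surely $\mu_n\le3\ell_n$ eventually.

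The variation of $m$ along any $n$ ordered points of $[-y_n,y_n]$ is $o(n^{1/r})$. If $Y$ is bounded, this is part of (S$_r$). Otherwise, insert the points $\pm(B_0+1)$, bound the two outer parts by telescoping $\tilde m$, and use $\tilde m(y_n)=o(n^{1/r})$.

Since $\max_{i\le n}(|m_i|+|\varepsilon_i|)=o(n^{1/r})$ almost surely, we obtain

$$\Delta_n=(1+\mu_n)\,o(n^{1/r}),\qquad\Delta_n^{(2)}\le o(n^{2/r})+4\sum_{i\le n}|m_i|^2I(|Y_i|>y_n).\tag{A.5}$$

Part (c) follows from (A.4) and (A.5). So does the bound in probability in (b), because $\Delta_n$ is nondecreasing in $n$.

Finally, let $r=4$, $Z=|m(Y)|$ and $M=\theta(n/\ell_n)^{1/4}$. The last sum in (A.5) is at most

$$\mu_nM^2+T_n(M)\le\{3\theta^2+o(1)\}(n\ell_n)^{1/2}.$$

Letting $\theta\to0$ completes the proof of (b). □

**LEMMA A.7.** *Let $W$ be a sum of $N$ terms, each bounded by $b$ and each a function of some members of an independent family. Suppose that each term shares an argument with at most $D-1$ others. If $4eDb\le1$, then*

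$$|\log Ee^W-EW-\tfrac12\mathrm{var}\,W|\le CND^2b^3.$$

PROOF. By the cumulant bound for dependency graphs of Féray, Méliot and Nikeghbali [(2016), Theorem 9.1.7], the $j$th cumulant of $W$ is at most $2^{j-1}j^{j-2}ND^{j-1}b^j$ in absolute value. Since $j^{j-2}/j!\le e^j$, the cumulant series converges on the disk of radius 2, where it is a logarithm of the moment generating function. Sum its terms of order $j\ge3$ at the point 1. □

From now on we consider Case I, or Case II with $c_n\le\log n$ for large $n$. Put

$$\xi_n=\frac{D_n}{\tau_{c_n}n^{1/2}},\qquad q^{(n)}(A)=\mathrm{var}^*\langle A,\xi_n\rangle.$$

When $\varepsilon$ is assumed bounded, constants may depend on its bound and on $A$.

**LEMMA A.8.** *If $\varepsilon$ is bounded, then $q^{(n)}\to q_1$ almost surely. In Case* I *we also have, almost surely,*
$$n^{-1}\mathrm{var}^*\langle A,Q_n^{\tilde a}(\varepsilon,\varepsilon)\rangle\to\rho_c^2q_1(A).$$

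PROOF. With $g_{ij}=\mathrm{tr}(AV_{(i)}AV_{(j)})$,

$$q^{(n)}(A)=\frac4{n\tau_c^2}\sum_{i<j\le n}d_{ij}^2g_{ij}.$$

By (2.1), the pairs with $i$ in a given slice have total weight $c/n$, except in the last two slices, where the weight is no larger. If $V$ is a continuous function of $U\in[0,1]$, the Glivenko–Cantelli theorem shows that the sum is asymptotic to a Riemann sum for $q_1(A)$.

In general, approximate $V$ in $L^1$ by a continuous $V'$ with the same bound. The array $(d_{ij}^2/\tau_c^2)$ has bounded row sums, so the error is at most $Cn^{-1}\sum_{i\le n}|V_i-V'_i|$. This tends to $CE|V-V'|$. The second assertion is proved in the same way. □

The next lemma measures how quickly regrouping erases the past.

**LEMMA A.9.** *Let $\varepsilon$ be bounded. Suppose that $N\le n<n+h\le2N$ and $c_n=c_{n+h}=c$. Then there is a function $\varrho_{n,h}$ of the $Y$'s such that*

$$\big|\mathrm{cov}^*(\langle A,\xi_n\rangle,\langle A,\xi_{n+h}\rangle)-\varrho_{n,h}\big|\le\frac{Cch}N,\qquad E\varrho_{n,h}^2\le\frac{Cc^4}h.$$

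PROOF. Ranks refer to the first $n$ observations. Let $\nu_i$ be the number of the $h$ new responses that fall below $Y_{(i)}$. The covariance is

$$\frac4{\tau_c^2\{n(n+h)\}^{1/2}}\sum_{i<j\le n}d_{ij}\,d_{i+\nu_i,\,j+\nu_j}\,g_{ij}.$$

Define $\varrho_{n,h}$ by replacing $\nu_j$ with $\nu_i$ in this expression. At most $hc^2$ nonzero terms are affected. Each is $O(c^{-2})$, and the factor in front is $O(c/N)$. This proves the first bound.

For $1\le k<c$, the sequence $i\mapsto d_{i,i+k}$ is periodic with mean zero. It is therefore a linear combination of the sequences $\omega^i$, where $\omega^c=1$ and $\omega\ne1$, with coefficients at most $2/c$ in modulus. Thus $\varrho_{n,h}$ is a sum of fewer than $c^2$ expressions of the form

$$\frac C{cN}\sum_{i\le n}b_i\omega^{\nu_i},$$

where $|b_i|\le1$ and the $b_i$ are determined by $Y_1,\dots,Y_n$.

Given these responses, and with $u=|U_{(j)}-U_{(i)}|$, the expectation of $\omega^{\nu_j-\nu_i}$ has modulus

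$$|1-u+u\omega|^h=\{1-u(1-u)|1-\omega|^2\}^{h/2}\le\exp\{-8hu(1-u)/c^2\},$$

because $|1-\omega|\ge4/c$. The distance between two independent uniform variables has density at most 2. Therefore

$$E\Big|\sum_{i\le n}b_i\omega^{\nu_i}\Big|^2\le n+2n^2\int_0^1e^{-8hu(1-u)/c^2}\,du\le n+\frac{n^2c^2}h.$$

Since $h\le n$, Minkowski's inequality gives the second bound. □

**THEOREM A.10.** *Consider Case* I, *or Case* II *with $c_n\le\log n$ for large $n$.*

(a) *For each $0<\delta\le1$, the set $\{(2\log l)^{-1/2}\xi_l:n\le l\le(1+\delta)n\}$ converges almost surely to $\mathcal E_1$ in the Hausdorff distance.*

(b) *In Case* I, *if $k_n\to\infty$ and $k_n\le n$, the set $\{(2\log k_n)^{-1/2}\xi_l:n\le l\le n+k_n\}$ converges to $\mathcal E_1$ in probability in that distance.*

PROOF. Replace $\varepsilon$ by the variable $\varepsilon'$ of (2.4). By Lemma A.3 and (2.1), this asymptotically moves the points of either set by at most $C\|\varepsilon\|_4\|\varepsilon-\varepsilon'\|_4$, almost surely in (a) and with probability tending to one in (b). The corresponding ellipsoid tends to $\mathcal E_1$ as $M\to\infty$. We may thus assume that $\varepsilon$ is bounded.

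We treat the two parts together. Let $k\le N$ be large and $\beta=(2\log k)^{1/2}$, and consider sample sizes in $[N,2N]$. For (a) we shall take $k=N$, and for (b) we shall take $N=n$ and $k=k_n$. In both situations $c\le C\log k$. Below, $a$ denotes positive constants that do not depend on $k$ or $N$.

Suppose that $c_n=c_{n'}$ and that $A$ and $A'$ range over a bounded set. The variable

$$W=\beta\langle A,\xi_n\rangle+\beta\langle A',\xi_{n'}\rangle$$

is a sum of $O(Nc)$ terms, each of size $O\{\beta(Nc)^{-1/2}\}$. Each shares an observation with $O(c)$ others. Lemma A.7 gives

$$\log E^*e^W=\tfrac12\mathrm{var}^*W+O(N^{-1/3}).\tag{A.6}$$

For a small $\theta'>0$, let $\mathcal V_N$ be the event that

$$|q^{(n)}(A)-q_1(A)|\le\theta'|A|^2\quad\text{for all }A\text{ and all }n\ge N.$$

By Lemma A.8, $\mathcal V_N$ increases to an event of probability one.

*The sets stay near $\mathcal E_1$.* Let $\sigma>q_1(A)^{1/2}$. If $\theta'$ is small enough, (A.6) applied to $A/\sigma$ shows that on $\mathcal V_N$,

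$$P^*(\langle A,\xi_n\rangle>\sigma\beta)\le C\exp\Big\{-\beta^2+\frac{\beta^2q^{(n)}(A)}{2\sigma^2}\Big\}\le Ck^{-1-a}.$$

Any neighborhood of $\mathcal E_1$ contains the intersection of finitely many half-spaces $\{H:\langle A,H\rangle\le\sigma\}$ of this kind. Sum the bound over the $k+1$ sample sizes involved. This proves the required inclusion in (b). For (a), apply the Borel–Cantelli lemma along $N=2^j$.

*The sets fill $\mathcal E_1$.* We use the truncated second moment method after an exponential change of measure. Fix $A$ with $\alpha=q_1(A)<1$, and put

$$H=E\{V(Y)AV(Y)\}.$$

The matrices $H$ obtained in this way are dense in $\mathcal E_1$, and $\langle A,H\rangle=\alpha$. Let $b=(1-\alpha)/6$. For a small $\theta>0$, define

$$\mathcal A_n=\{|\xi_n/\beta-H|\le\theta\},\qquad Z_n=\frac{\exp(\beta\langle A,\xi_n\rangle)}{E^*\exp(\beta\langle A,\xi_n\rangle)}.$$

We work on $\mathcal V_N$. By (A.6), for $|A'|\le1$,

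$$E^*\big[Z_n\exp\{\beta\langle A',\xi_n-\beta H\rangle\}\big]\le C\exp\{C\beta^2(\theta'|A'|+|A'|^2)\}.$$

Take for $A'$ small positive and negative multiples of the elements of an orthonormal basis. If $\theta'$ is small relative to $\theta$, Markov's inequality gives

$$E^*\{Z_nI(\mathcal A_n)\}\ge1-Ck^{-a}.\tag{A.7}$$

If $\theta$ and $\theta'$ are small enough, (A.6) also shows that, for large $k$,

$$Z_nI(\mathcal A_n)\le C\exp\{(\alpha+2\theta|A|+\theta'|A|^2)\log k\}\le k^{\alpha+b}.\tag{A.8}$$

Let $\mathcal J$ be a nonrandom set of $J=\lceil k^{1-b}\rceil$ consecutive integers in $[N,2N]$ on which $c_n$ is constant. Call a pair $(n,n')\in\mathcal J^2$ *bad* if $n=n'$, or if the variable $\varrho$ that Lemma A.9 attaches to it exceeds $k^{-b}$ in absolute value. By that lemma and Chebyshev's inequality, the expected number of bad pairs is at most

$$J+CJc^4k^{2b}\sum_{h\le J}h^{-1}\le CJk^{2b}(\log k)^5.$$

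Hence, for large $k$, there are at most $Jk^{3b}$ bad pairs, except on an event determined by the $Y$'s and of probability at most $k^{-b/2}$.

For a pair that is not bad, the covariance in Lemma A.9 is at most $Ck^{-b}\log k$ in absolute value. So (A.6) gives, for large $k$,

$$E^*(Z_nZ_{n'})\le1+k^{-b/2}.$$

For a bad pair, (A.8) and $E^*Z_{n'}=1$ give
$$E^*\{Z_nI(\mathcal A_n)Z_{n'}\}\le k^{\alpha+b}.$$

Put $\bar Z=J^{-1}\sum_{n\in\mathcal J}Z_nI(\mathcal A_n)$. Outside the exceptional event,

$$E^*\bar Z^2\le1+k^{-b/2}+k^{\alpha+4b}/J\le1+2k^{-b/2}.$$

Combine this with (A.7) and the inequality $P^*(\bar Z>0)\ge(E^*\bar Z)^2/E^*\bar Z^2$. The result is

$$P(\mathcal V_N,\ \text{none of the }\mathcal A_n,\ n\in\mathcal J,\text{ occurs})\le Ck^{-a}.\tag{A.9}$$

Applying (A.9) to a finite net of points $H$ completes the proof of (b).

For (a), let $k=N=N_j=[(1+\delta/3)^j]$. On $[N_j,N_{j+1}]$, the monotone sequence $c_n$ takes at most $\log(2N_j)$ values. For large $j$, this interval therefore contains a set $\mathcal J$ as above. The bounds (A.9) are summable in $j$, and for large $n$ the interval $[n,(1+\delta)n]$ contains some $[N_j,N_{j+1}]$. The Borel–Cantelli lemma, applied to finite nets of $\mathcal E_1$, completes the proof. □

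## REFERENCES

CHHAIBI, R., GAMBOA, F. and PELLEGRINI, C. (2026). A martingale approach to fluctuations of rank estimators in sensitivity analysis. arXiv:2603.22611.

CSÖRGŐ, M. and RÉVÉSZ, P. (1979). How big are the increments of a Wiener process? *Ann. Probab.* **7** 731–737.

DE ACOSTA, A. (1983). A new proof of the Hartman–Wintner law of the iterated logarithm. *Ann. Probab.* **11** 270–276.

DEMBO, A. and ZEITOUNI, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

FÉRAY, V., MÉLIOT, P.-L. and NIKEGHBALI, A. (2016). *Mod-φ Convergence: Normality Zones and Precise Deviations*. Springer, Cham.

FINKELSTEIN, H. (1971). The law of the iterated logarithm for empirical distributions. *Ann. Math. Statist.* **42** 607–615.

FREEDMAN, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

HANNAN, E. J. and QUINN, B. G. (1979). The determination of the order of an autoregression. *J. Roy. Statist. Soc. Ser. B* **41** 190–195.

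HSING, T. and CARROLL, R. J. (1992). An asymptotic theory for sliced inverse regression. *Ann. Statist.* **20** 1040–1061.

HU, T.-C. and WEBER, N. C. (1992). On the rate of convergence in the strong law of large numbers for arrays. *Bull. Austral. Math. Soc.* **45** 479–482.

KATO, T. (1966). *Perturbation Theory for Linear Operators*. Springer, New York.

KLEIN, T. and ROCHET, P. (2024). Efficiency of the averaged rank-based estimator for first order Sobol index inference. *Statist. Probab. Lett.* **207** 110015.

LAI, T. L. (1974). Limit theorems for delayed sums. *Ann. Probab.* **2** 432–440.

LI, K. C. (1991). Sliced inverse regression for dimension reduction (with discussion). *J. Amer. Statist. Assoc.* **86** 316–327.

LIN, Q., ZHAO, Z. and LIU, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. *Ann. Statist.* **46** 580–610.

MCDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge Univ. Press.

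MEKETON, M. S. and SCHMEISER, B. (1984). Overlapping batch means: Something for nothing? In *Proceedings of the 1984 Winter Simulation Conference* 227–230.

NGOU, M. H., LI, Y., LIN, Z. and CAI, Z. (2026). BRACE: Blockwise rank aggregation for correlation estimation. arXiv:2609.28269.

STRASSEN, V. (1964). An invariance principle for the law of the iterated logarithm. *Z. Wahrsch. Verw. Gebiete* **3** 211–226.

ZHANG, N., YU, Z. and WU, Q. (2019). Overlapping sliced inverse regression for dimension reduction. *Anal. Appl.* **17** 715–736.

ZHU, L., MIAO, B. and PENG, H. (2006). On sliced inverse regression with high-dimensional covariates. *J. Amer. Statist. Assoc.* **101** 630–643.

ZHU, L.-X. and NG, K. W. (1995). Asymptotics of sliced inverse regression. *Statist. Sinica* **5** 727–736.
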